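# Estimation of an Unknown Density from a Geodesically Convex Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Π consist of the normalized $q$-th powers of a convex set of nonnegative functions, $1\le q<\infty$. For $q=2$ this means that Π is geodesically convex in the Fisher metric. No bounds on the densities or their ratios are assumed. Let $R_N$ be the minimax squared Hellinger risk, and let $\Gamma(N)/N$ be the Le Cam–Birgé entropy rate. We prove that $NR_N\ge c_q\Gamma(N)^{1/\max(q,2)}$ whenever $\Gamma(N)\ge1$, and that this exponent cannot be raised. If one of $NR_N$ and $\Gamma(N)$ has order $N^b$ with $0\le b<1/q$, then so has the other. For $q>1$ the threshold $1/q$ is exact. Thus, among geodesically convex classes, the Fisher metric determines every power rate of the error faster than $N^{-1/4}$. A class estimable at the rate $N^{-1/4}$, however, can be isometric to one that admits no uniformly consistent estimate.

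---

It was shown in ⁽¹⁾ that the least squared error in estimating a density from $N$ observations is an effective dimension of the class divided by $N$. The assumptions were that the widths of the class agree in order with the radii of its inscribed spheres, and that the ratios of its densities are uniformly bounded. That paper also observes that the weight $1/p$ turns the class into a Riemannian manifold, and that bounded ratios are too much to ask of distributions on the whole space. Here we determine how far convexity in this manifold, and in the related invariant geometries, can replace boundedness.

An upper bound in terms of entropy holds for every class (see ⁽²⁾, ⁽³⁾). The general matching lower bounds known to us require the Kullback–Leibler divergence to be comparable with the squared Hellinger distance (see ⁽⁴⁾). In this way the rate was found in ⁽⁵⁾ for convex classes that are bounded above and contain a density bounded below, and was characterized in ⁽⁶⁾ for certain Gaussian mixtures. Under moment conditions on the ratios, the comparison loses a logarithm (see ⁽⁷⁾, ⁽⁸⁾). In the classes below the divergence may be infinite.

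Let Π be a set of at least two probability densities with respect to a σ-finite measure, and let $\|\cdot\|$ be the $L_2$ norm. Put

$$h(p,p')=\|\sqrt p-\sqrt{p'}\|,\qquad R_N=\inf_{p^*}\sup_{p\in\Pi}\mathbf E\,h^2(p^*,p),\tag{1}$$

where $p^*$ is a density constructed from $N$ independent observations. The map $p\mapsto2\sqrt p$ carries the Riemannian metric with weight $1/p$ (the Fisher metric) to the metric of a sphere. The geodesic distance is therefore a function of $h$ and is comparable with it.

For $1\le q<\infty$, call Π ***q*-convex** if the cone $\{tp^{1/q}:t>0,\ p\in\Pi\}$ is convex. Equivalently, Π consists of the densities $f^q/\int f^q$, where $f$ runs over a convex set of nonzero nonnegative functions in $L_q$. Any convex restrictions on the smoothness, shape or decay of $f$ are allowed, provided they are imposed before normalization. The case $q=2$ is geodesic convexity in the Fisher metric. Other values of $q$ correspond to the invariant connections of ⁽⁹⁾, ⁽¹⁰⁾ with parameter $1-2/q$. Call Π **∞-convex** if it is closed under normalized weighted geometric means.

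An **ε-cluster** with centre $p_0\in\Pi$ is a finite set $S\subset\Pi$ whose points are at mutual distances at least ε and within $8\varepsilon$ of $p_0$. Let $D(\varepsilon)=\sup\ln|S|$ over all ε-clusters. For real $N\ge1$ set

$$\varepsilon_N=\sup\{\varepsilon:D(\varepsilon)\ge N\varepsilon^2\},\qquad \Gamma(N)=N\varepsilon_N^2.\tag{2}$$

The method of pairwise tests ⁽²⁾, ⁽³⁾ gives

$$NR_N\le C(\Gamma(N)+1).\tag{3}$$

(To check the constants, take $\varepsilon=2\max(\varepsilon_N,N^{-1/2})$ and $j\ge3$. A maximal ε-separated set has at most $\exp(4^jN\varepsilon^2/48)$ points within $2^j\varepsilon$ of a given one. Two ε-balls with centres at least $2^{j-1}\varepsilon$ apart can be tested with errors at most $\exp(-4^jN\varepsilon^2/32)$.)

Write $Q=\max(q,2)$. Positive constants $c,C$ depend only on $q$ unless stated otherwise.

**Theorem 1a.** *If Π is $q$-convex, $1\le q<\infty$, and $\Gamma(N)\ge1$, then*
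$$NR_N\ge c\,\Gamma(N)^{1/Q}.$$

**Theorem 1b.** *For $1\le q<\infty$ and $1\le n\le N$ there is a $q$-convex class with*
$$cn\le\Gamma(N)\le Cn,\qquad NR_N\le Cn^{1/Q}.$$

We begin with some elementary facts. By (2), there are $\varepsilon\in[\varepsilon_N/2,\varepsilon_N]$ and an ε-cluster $S$ with

$$\ln|S|\ge n:=N\varepsilon^2\ge\Gamma(N)/4.\tag{4}$$

A $q$-convex class is connected. Hence $D(\varepsilon)\ge\ln3$ for small ε, and $\Gamma(N)\ge1$ for large $N$. If $\Gamma(N)\ge1$, the class contains two points at distance exactly $\frac12N^{-1/2}$. Testing one against the other gives

$$NR_N\ge c.\tag{5}$$

For nonnegative $u,w$ put $d(u,w)=\|u^{q/2}-w^{q/2}\|$. By homogeneity, for $x,y\ge0$,

$$(x^{q/2}-y^{q/2})^2\asymp(x-y)^2(x+y)^{q-2}\asymp\big(y^2+(x-y)^2\big)^{q/2}-y^q.\tag{6}$$

The last expression is convex in $x$. So every convex combination satisfies

$$d^2\Big(\sum\lambda_iu_i,\,u_0\Big)\le C\sum\lambda_id^2(u_i,u_0).\tag{7a}$$

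Normalization at most doubles the distance to a density $p$:

$$h\big(u^q/\textstyle\int u^q,\;p\big)\le2\,d(u,p^{1/q}).\tag{7b}$$

Given $p_0,p_1,\dots,p_L\in\Pi$, write

$$u_i=p_i^{1/q},\quad v_i=u_i-u_0,\quad \bar u=\frac{u_0}2+\frac1{2L}\sum_{i=1}^Lu_i,\quad \|f\|_*^2=\int_{\bar u>0}f^2\,\bar u^{q-2}.$$

Call an index $i\ge1$ **ρ-free** if $\|v_i-\sum_{j\ne i}a_jv_j\|_*^2\ge\rho$ whenever all $|a_j|\le1$. Here and below $j$ runs from 1 to $L$. For such coefficients,

$$\Big|u_0+\sum_{j\ne i}a_jv_j\Big|\le U_i:=Lu_0+\sum_{j\ne i}u_j,\qquad u_i+U_i=2L\bar u.\tag{8}$$

**Lemma 1.** *If Π is $q$-convex, $1\le q<\infty$, $\rho>0$, and $k$ indices are ρ-free, then*
$$R_N+1/N\ge ck\min(\rho/L^2,\,1/N).$$

**Proof.** As in ⁽¹⁾, we apply the information inequality to a finite-dimensional subfamily. Let $u_\theta=\bar u+\sum\theta_iv_i$, where $|\theta_i|\le\tau=1/(4L)$. This is a convex combination of $u_0,\dots,u_L$ in which $u_0$ has weight at least $1/4$, and it lies between $\bar u/2$ and $3\bar u/2$.

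Put $\varphi_\theta=u_\theta^{q/2}$. Then $4^{-q}\le\|\varphi_\theta\|^2\le1$, and $p_\theta=\varphi_\theta^2/\|\varphi_\theta\|^2$ belongs to Π. Let $G$ be the Gram matrix of the $v_i$ in the norm $\|\cdot\|_*$. By (6),
$$\|\varphi_\theta-\varphi_{\theta'}\|^2\asymp(\theta-\theta')^TG(\theta-\theta').$$

Adjoin to the sample an independent normal observation $Y$ with mean $\|\varphi_\theta\|$ and variance $1/N$. The model is smooth, and its Fisher information satisfies $I(\theta)\preceq CNG$. Given an estimate $p^*$, let $\theta^*$ minimize $\|Y\sqrt{p^*}-\varphi_\theta\|$. Then

$$\mathbf E\,(\theta^*-\theta)^TG(\theta^*-\theta)\le C\big(\mathbf E\,h^2(p^*,p_\theta)+1/N\big).$$

Give the $\theta_i$ independent prior densities $\tau^{-1}\cos^2(\pi\theta_i/2\tau)$. The matrix van Trees inequality ⁽¹¹⁾ states that
$$\mathbf E(\theta^*-\theta)(\theta^*-\theta)^T\succeq\big(\mathbf EI(\theta)+\pi^2\tau^{-2}\big)^{-1},$$
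where scalars stand for multiples of the identity. The matrix in parentheses is at most $C\max(N,L^2/\rho)(G+\rho)$. It therefore suffices to prove $\operatorname{tr}G(G+\rho)^{-1}\ge k/2$.

The diagonal entries of $G(G+\rho)^{-1}$ are the ridge leverage scores of ⁽¹²⁾. By the Schur complement formula, the $i$-th equals $s_i/(s_i+\rho)$, where
$$s_i=\min_a\Big(\Big\|v_i-\sum_{j\ne i}a_jv_j\Big\|_*^2+\rho\sum_{j\ne i}a_j^2\Big)\ge0.$$
For a ρ-free index, $s_i\ge\rho$. ∎

**Proof of Theorem 1a.** Take the cluster (4), with centre $p_0$. In view of (5) we may assume that $n$ is large. Put $L=\lceil n^{1/Q}\rceil$ and $\rho=\delta\varepsilon^2L^{2-Q}$, where $\delta=\delta(q)$ is small. Draw $p_1,\dots,p_L$ independently and uniformly from $S$. Fix $i$, and for $|a_j|\le1$ put
$$w_a=\Big(u_0+\sum_{j\ne i}a_jv_j\Big)_+.$$

If $i$ is not ρ-free, then $\|u_i-w_a\|_*^2<\rho$ for some $a$. We claim that this implies

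$$d(u_i,w_a)\le\varepsilon/5.\tag{9}$$

For $q\ge2$, (6) and (8) give $d^2(u_i,w_a)\le CL^{q-2}\rho=C\delta\varepsilon^2$.

For $q<2$, fix $t\le1/2$. The set where $u_i+w_a\ge t\bar u$ contributes at most $Ct^{q-2}\delta\varepsilon^2$ to $d^2(u_i,w_a)$. On its complement the integrand is at most $t^q\bar u^q\le Ct^q(\bar u^{q/2}-u_i^{q/2})^2$. By (7a), the complement contributes at most $Ct^q\varepsilon^2$. Choosing first $t$ and then δ proves (9).

Next we cover the set of all $w_a$. Put $V=\sum_{j\ne i}|v_j|$, and suppose that $\max|a_j-a_j'|\le\zeta\le1$, so that $|w_a-w_{a'}|\le\zeta V$. Where $V\le u_0/2$, the integrand of $d^2(w_a,w_{a'})$ is at most $C\zeta^2V^2u_0^{q-2}$. Elsewhere it is at most $|w_a^q-w_{a'}^q|\le C\zeta V^q$. Since $V\le L\max|v_j|$, (6) gives

$$d^2(w_a,w_{a'})\le C\zeta\int V^2(u_0+V)^{q-2}\le C\zeta L^Q\sum_jd^2(u_j,u_0)\le C\zeta L^{Q+1}\varepsilon^2.$$

Thus the $w_a$ are covered by $\exp(CL\ln L)$ balls of radius $\varepsilon/5$, and these balls do not depend on $p_i$. After its radius is doubled, each ball contains at most one function $p^{1/q}$ with $p\in S$.

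By (9), the probability that $i$ is not ρ-free is at most $\exp(CL\ln L-n)$. This is less than $1/2$, because $L\le2\sqrt n$. Some choice of $p_1,\dots,p_L$ therefore has at least $L/2$ free indices. Since $\rho/L^2\ge c/N$, Lemma 1 gives $NR_N+1\ge cL$. ∎

**Proof of Theorem 1b.** For numbers $0<\eta_k\le1/2$, consider the following $q$-convex class of distributions on the nonnegative integers:

$$\Pi(\eta)=\Big\{p:\ \sum_{k\ge1}p(k)^{1/q}/\eta_k\le p(0)^{1/q}\Big\}.\tag{10}$$

The observed frequencies $p^*(k)$ satisfy

$$\mathbf E\big(\sqrt{p^*(k)}-\sqrt{p(k)}\big)^2\le\min(2p(k),\,1/N).\tag{11}$$

Since $\min(x,1)\le x^{1/q}$, for every integer $K\ge0$ we obtain

$$NR_N\le1+K+2N^{1/q}\sup_{k>K}\eta_k.\tag{12}$$

Let $\pi_k\in\Pi(\eta)$ have masses proportional to $1$ and $\eta_k^q$ at the points $0$ and $k$.

For $q\ge2$, take all $\eta_k=\frac12(n/N)^{1/q}$. The $\pi_k$ form an infinite equidistant set. Both their mutual distance and the diameter of the class have order $\sqrt{n/N}$. Hence $\Gamma(N)\asymp n$, while (12) gives $NR_N\le1+n^{1/q}$.

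For $q<2$, adjoin to the nonnegative integers a separate copy of $[0,1]$, carrying the Rademacher functions $r_k$. Put $L=\sqrt n$ and $\sigma=\frac12\sqrt{n/N}$. For $\lambda_k\ge0$ with $\sum\lambda_k\le1$, define

$$f_\lambda(0)=1,\qquad f_\lambda(k)=LN^{-1/q}\lambda_k,\qquad f_\lambda=1+\sigma\sum\lambda_kr_k\ \text{ on the interval}.$$

The densities $(tf_\lambda)^q$, where $t=t(\lambda)\in[c,1]$ is the normalizing factor, form a $q$-convex class. Its diameter is at most $C\sigma$. The unit vectors λ give an infinite equidistant set with distance at least $c\sigma$. So again $\Gamma(N)\asymp n$.

On the integers we use the frequencies, whose total risk is at most $(1+2L)/N$ by (11). On the interval we use the counts $X_k$ at the integers.

A binomial variable $X$ with mean $x^q$ satisfies $\mathbf E(X^{1/q}-x)^2\le3x$. For $x\ge1$ this follows from $|X^{1/q}-x|\le x^{1-q}|X-x^q|$. For $x\le1$ it follows from $(X^{1/q}-x)^2\le X^2+x^2$. Hence $a_k^*=X_k^{1/q}/L$ and $t^*=(X_0/N)^{1/q}$ satisfy

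$$\sum_{k\ge1}\mathbf E(a_k^*-t\lambda_k)^2\le3/L,\qquad \mathbf E(t^*-t)^2\le C/N.$$

Since $tf_\lambda\ge c$ on the interval, the estimate $(t^*+\sigma\sum a_k^*r_k)_+^q$ has squared Hellinger risk there at most $C(1/N+\sigma^2/L)$. After normalization, (7b) gives $NR_N\le C\sqrt n$. ∎

These examples depend on $N$. We now fix the class and let $N$ grow. The gap between (3) and Theorem 1a then closes when the effective dimension grows regularly with index below $1/q$.

**Theorem 2a.** *Let Π be $q$-convex, $1\le q<\infty$. Let $\gamma(N)\ge1$ be regularly varying of index $b$, where $0\le b<1/q$. Then, as $N\to\infty$,*

$$NR_N=O(\gamma(N))\iff\Gamma(N)=O(\gamma(N)),\tag{13a}$$
$$NR_N\asymp\gamma(N)\iff\Gamma(N)\asymp\gamma(N).\tag{13b}$$

**Theorem 2b.** *Let $1<q<\infty$ and $1/q\le a\le1$. There is a $q$-convex class with $\Gamma(N)\asymp N^a$ and $NR_N=O(N^{1/q})$. If $a<1$, this class even has $NR_N=o(N^{1/q})$. For every $0<a<1$ there is an ∞-convex class with $\Gamma(N)\asymp N^a$ and $NR_N=O(\ln N)$.*

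To prove Theorem 2a we estimate mutual information, as in ⁽⁴⁾, ⁽⁸⁾. Let $p$ be uniform on an ε-cluster $S$ with $|S|\ge2$, and let $\xi^M$ be a sample of size $M$ from $p$. Fano's inequality gives

$$R_M\ge\frac{\varepsilon^2}4\Big(1-\frac{I(p;\xi^M)+\ln2}{\ln|S|}\Big).\tag{14}$$

Let $\mathrm{KL}$ be the Kullback–Leibler divergence, and let $P$ be the distribution with density $p$. For nonzero integrable $g\ge0$ and $T\ge4$, truncation of the ratio, as in ⁽⁷⁾, gives

$$\mathrm{KL}\big(p,\,g/{\textstyle\int}g\big)\le\int\Big(p\ln\frac pg-p+g\Big)\le C\ln T\,\|\sqrt p-\sqrt g\|^2+\int_T^\infty P\{p>tg\}\frac{dt}t.\tag{15}$$

Indeed, $x\ln x-x+1\le C(\sqrt x-1)^2\ln T+x\ln_+(x/T)$ for all $x\ge0$.

**Lemma 2.** *Let Π be $q$-convex, $0<a<1/q$ and $A\ge1$. Suppose that $\Gamma(N)\ge12$ and*

$$\Gamma(M)\le A\,\Gamma(N)(M/N)^a\quad\text{for all real }M\ge N.\tag{16}$$

*Then $R_M\ge\Gamma(N)/(64N)$ for all integers $M\le\kappa N$, where $\kappa=\kappa(q,a,A)>0$.*

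**Proof.** Constants may now depend on $a$ and $A$ as well. Take the cluster (4), with centre $p_0$, and let $p$ be uniform on it. We construct side information that reveals little about $p$ but locates the places where $p$ is large.

Let $C_0\ge1$ be a constant, fixed below, and put $\nu=2a/(1-a)$. By (16), $\varepsilon_M^2\le4A\varepsilon^2(M/N)^{a-1}$ for $M\ge N$. For $\delta\le C_0\varepsilon$, take $M=N(B\varepsilon^2/\delta^2)^{1/(1-a)}$ with $B=4A+C_0^2$. Then $M\ge N$ and $\varepsilon_M<\delta$, so

$$D(\delta)<M\delta^2\le Cn(\varepsilon/\delta)^\nu.$$

A ball of radius $8\delta$ in Π is covered by $e^{D(\delta)}$ balls of radius δ with centres in Π. By iteration, for $\delta\le\varepsilon$ the ball of radius $C_0\varepsilon$ about $p_0$ has a δ-net whose cardinality has logarithm at most $Cn(\varepsilon/\delta)^\nu$.

Since $a<1/q$, we can fix $r$ with $q-1<r<2/\nu$. For each $L=L_0,2L_0,4L_0,\dots$, put $\delta_L^2=\varepsilon^2L^{-r}$ and $p_1=p$. Draw $p_2,\dots,p_L$ independently and uniformly from $S$, afresh for each $L$.

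Let $\bar p_L\in\Pi$ be the normalized $q$-th power of $L^{-1}\sum p_l^{1/q}$. By (7a) and (7b), $h(\bar p_L,p_0)\le C_0\varepsilon$ for a suitable $C_0=C_0(q)$. Let $\hat p_L$ be the point of the $\delta_L$-net nearest to $\bar p_L$, with ties resolved in a fixed order.

The variables $p_l$ are independent, and $\hat p_L$ is a symmetric function of them. As in the direct-sum argument of ⁽¹³⁾,

$$L\,I(p;\hat p_L)\le I(p_1,\dots,p_L;\hat p_L)\le CnL^{r\nu/2}.$$

The $\hat p_L$ are conditionally independent given $p$. For their collection $W$ and a sufficiently large constant $L_0$, we therefore have

$$I(p;W)\le Cn\sum_LL^{r\nu/2-1}\le n/4.\tag{17}$$

The integral by which $\bar p_L$ was normalized is at most 1, so $\bar p_L\ge L^{-q}\sum p_l$. Using $(x-4y)_+\le4(\sqrt x-\sqrt y)^2$, we obtain

$$\sum_{l=1}^L\int(p_l-4L^q\hat p_L)_+\le L^q\int(\bar p_L-4\hat p_L)_+\le4L^q\delta_L^2.$$

By symmetry,

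$$\mathbf E\,P\{p>8L^q\hat p_L\}\le8\varepsilon^2L^{q-1-r}.\tag{18}$$

Now put
$$g=p_0+\sum_LL^{-1}(\hat p_L-4p_0)_+.$$
This function is determined by $W$. It satisfies $\int(g-p_0)\le C\varepsilon^2$, and hence $\|\sqrt p-\sqrt g\|\le C\varepsilon$. Also $\hat p_L\le4Lg$, so the right side of (18) bounds $\mathbf E\,P\{p>32L^{q+1}g\}$.

Apply (15) with $T=32L_0^{q+1}$, splitting the last integral at the points $32L^{q+1}$. This gives

$$\mathbf E\,\mathrm{KL}\big(p,\,g/{\textstyle\int}g\big)\le C\varepsilon^2\ln T+C\varepsilon^2\sum_LL^{q-1-r}\le C_1\varepsilon^2.$$

Draw the sample independently of $W$ given $p$. By (17),

$$I(p;\xi^M)\le I(p;W)+I(p;\xi^M\mid W)\le n/4+C_1M\varepsilon^2.$$

For $M\le N/(4C_1)$ this is at most $n/2$. Since $\ln|S|\ge n\ge3$, (14) yields $R_M\ge\varepsilon^2/16\ge\Gamma(N)/(64N)$. ∎

Lemma 2 requires some prior control of the entropy. The next lemma obtains it from the risk alone.

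**Lemma 3.** *Let Π be $q$-convex and $NR_N=O(N^b)$, where $0<b<1/q$. Then $\Gamma(N)=O(N^{b'})$ for every $b'>b$.*

**Proof.** Constants may depend on Π and $b$, but not on the cluster. Take any $p_0,\dots,p_L\in\Pi$, with distributions $P_0,\dots,P_L$, and put $E_i=\{u_i>2U_i\}$. By (8), on $E_i$ we have $\bar u\asymp u_i/L$ and
$$v_i-\sum_{j\ne i}a_jv_j\ge u_i/2\qquad(|a_j|\le1).$$

Thus every index with $P_i(E_i)\ge L^q/N$ is ρ-free for $\rho=cL^2/N$. By Lemma 1 there are at most $CN^b$ such indices. Take $N=\lceil L^r\rceil$ with $q<r<1/b$. Then

$$\frac1L\sum_iP_i(E_i)\le\frac{CN^b}L+\frac{L^q}N\le CL^{-c}.\tag{19}$$

Now let $p_1=p,p_2,\dots,p_L$ be independent and uniform on an arbitrary ε-cluster $S$ with centre $p_0$. Put $g=(p_0+\mathbf Ep)/2$. Outside $E_1$,

$$p\le2^qU_1^q\le F:=2^q(2L)^{q-1}\Big(Lp_0+\sum_{j\ge2}p_j\Big).$$

The function $F$ is independent of $p$, and $\mathbf EF\le(4L)^qg$. By (19), symmetry, and Markov's inequality at each point,
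$$\mathbf E\,P\{p>tg\}\le CL^{-c}+(4L)^q/t.$$
With $L=\lceil t^{1/(q+1)}\rceil$, the right side is at most $Ct^{-s}$ for some $s>0$ and all $t\ge1$.

Hellinger balls are closed under mixtures, so $h(p,g)\le16\varepsilon$. For $\varepsilon\le\sqrt2$, (15) with $T=4+\varepsilon^{-2/s}$ gives

$$I(p;\xi^M)\le M\,\mathbf E\,\mathrm{KL}(p,g)\le CM\varepsilon^2\ln(4/\varepsilon).$$

Choose $M\le C\varepsilon^{-2/(1-b)}$ so that $R_M\le\varepsilon^2/8$. Then (14) implies
$$D(\varepsilon)\le C\varepsilon^{-2b/(1-b)}\ln(4/\varepsilon).$$
Substitution in (2) proves the lemma. ∎

**Proof of Theorem 2a.** Fix $a$ with $b<a<1/q$. By regular variation, $\gamma(M)\le2\gamma(N)(M/N)^a$ for $M\ge N$ and large $N$. Also $\gamma(tN)\asymp\gamma(N)$ for each fixed $t>0$. Since $\varepsilon_N$ is monotone, order estimates for Γ extend from integer to real arguments.

The implication from right to left in (13a) is (3). Conversely, suppose that $NR_N=O(\gamma(N))$. By Lemma 3, $\Gamma(N)N^{-a}\to0$.

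Let $N_0$ be large. If $\Gamma(N_0)<24$, there is nothing to prove. Otherwise choose $N\ge N_0$ such that $\Gamma(N)N^{-a}$ is at least half of $\sup_{M\ge N_0}\Gamma(M)M^{-a}$. Then $\Gamma(N)\ge12$, and (16) holds with $A=2$. By Lemma 2,

$$\tfrac12\Gamma(N_0)(N/N_0)^a\le\Gamma(N)\le64NR_{\lfloor\kappa N\rfloor}\le C\gamma(N)\le C\gamma(N_0)(N/N_0)^a,$$

with $C$ independent of $N_0$. This proves (13a).

The implication from left to right in (13b) follows from (13a), (3), and the fact that $\Gamma(N)\ge1$ for large $N$. Finally, suppose that $\Gamma\asymp\gamma$. Then (16) holds for all large $N$ with a single $A$. Given a large integer $M$, put $N=M/\kappa$. If $\Gamma(N)\ge12$, Lemma 2 gives $MR_M\ge c\gamma(M)$. Otherwise $\gamma(M)$ is bounded by a constant, and (5) gives the same inequality. ∎

**Proof of Theorem 2b.** For $a=1$, take (10) with all $\eta_k=1/2$. The $\pi_k$ are equidistant, so $\Gamma(N)\asymp N$, and (12) bounds the risk.

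For $1/q\le a<1$, put
$$\nu=\frac{2a}{1-a},\qquad l_k=\ln(k+2),\qquad \eta_k=\tfrac12\,l_k^{-2/(q\nu)}.$$
Then $q-1\ge2/\nu$. Constants may now depend on ν. Since $\eta_k\to0$, (12) gives $NR_N=o(N^{1/q})$.

It remains to show that $D(\varepsilon)\asymp\varepsilon^{-\nu}$ as $\varepsilon\to0$. This is an entropy estimate for a diagonal operator of logarithmic type (compare ⁽¹⁴⁾), and we include its proof.

For small ε, the $\pi_k$ with $2\varepsilon^2\le\eta_k^q\le4\varepsilon^2$ form an ε-cluster about the unit mass at 0. There are at least $\exp(c\varepsilon^{-\nu})$ of them.

For the upper bound, put $n=\varepsilon^{-\nu}$ and $y_k=p(k)^{1/q}/\eta_k$, so that $\sum_{k\ge1}y_k\le1$. Round $\sqrt{p(k)}$ down to a multiple $m_k\Delta_k$ of $\Delta_k=(\eta_kl_k/n)^{q/2}$. The squared rounding error is at most

$$\eta_k^q\min(y_k,l_k/n)^q\le y_k\eta_k^q\min(1,l_k/n)^{q-1}\le y_k\eta_k^q(l_k/n)^{2/\nu}\le y_k\varepsilon^2.$$

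The integers $m_k$ satisfy $\sum l_km_k^{2/q}\le n$. The number of such sequences is at most

$$e^{2n}\prod_{k\ge1}\sum_{m\ge0}(k+2)^{-2m^{2/q}}\le Ce^{2n}.$$

Rounding $\sqrt{p(0)}$ as well, we obtain a cover of the whole class by at most $C\varepsilon^{-1}e^{2n}$ sets of diameter at most $3\varepsilon$. Hence $D(\varepsilon)\asymp\varepsilon^{-\nu}$ and $\Gamma(N)\asymp N^a$.

For the ∞-convex example, keep the formula for ν and put $w_k=l_k^{-2/\nu}$. Take the distributions with masses proportional to 1 at the point 0 and to $w_k4^{-k(1-\lambda_k)}$ at $k\ge1$, where $\lambda_k\ge0$ and $\sum\lambda_k\le1$. Geometric means correspond to averages of λ.

At most one $\lambda_k$ exceeds $1/2$, and the other masses are at most $2^{-k}$. So (11) gives $NR_N=O(\ln N)$. Up to an error $C\varepsilon$, such a distribution is determined by its first $C\ln(1/\varepsilon)$ masses and by one further mass, at a point with $w_k\ge\varepsilon^2$. Hence $D(\varepsilon)\le C\varepsilon^{-\nu}$.

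For small ε, the unit vectors λ whose index satisfies $4\varepsilon^2\le w_k\le8\varepsilon^2$ give an ε-cluster with centre $\lambda=0$. This yields the reverse inequality. ∎

**Corollary 1.** *Let $1<q<\infty$ and $\nu>0$. Consider the $q$-convex classes whose Hellinger entropy $H(\varepsilon)$ (the logarithm of the covering number) has order $\varepsilon^{-\nu}$. All of them satisfy $R_N\asymp N^{-2/(2+\nu)}$ if and only if $\nu(q-1)<2$. If $\nu(q-1)\ge2$, one of them has $R_N=o(N^{-1+1/q})$, and none has $R_N=O(N^{-\alpha})$ with $\alpha>1-1/q$.*

Indeed, $D(\varepsilon)\le H(\varepsilon/3)$ and $H(\varepsilon)-H(8^k\varepsilon)\le\sum_{i=0}^{k-1}D(8^i\varepsilon)$. With a large fixed $k$, these inequalities give $\Gamma(N)\asymp N^{\nu/(2+\nu)}$. It remains to apply Theorem 2a and the examples just constructed.

**Corollary 2.** *Let Π and Π′ be geodesically convex in the Fisher metric and isometric to each other. If $R_N(\Pi)\asymp N^{-\alpha}$ with $1/2<\alpha\le1$, then $R_N(\Pi')\asymp N^{-\alpha}$. For each $0\le\alpha\le1/2$, on the other hand, there is such a pair with*
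$$R_N(\Pi')\asymp N^{-\alpha},\qquad R_N(\Pi)=o(N^{-\alpha}),\qquad R_N(\Pi)=O(N^{-1/2}).$$

The first assertion follows from (13b), since isometric classes have the same Γ. For the second, let Π be the class of Theorem 2b with $q=2$ and $a=1-\alpha$. Define Π′ on $[0,1]$ by the linear isometry

$$\sqrt p\ \longmapsto\ \sqrt{p(0)}+\sum_{k\ge1}\sqrt{p(k)}\,r_k.$$

By (10), the image functions are positive and their squares lie between $1/6$ and $9/4$. Thus Π′ is 2-convex, and $\mathrm{KL}\le Ch^2$ on it. Applying (14) to the cluster (4) gives $R_M(\Pi')\ge c\,\Gamma(N)/N$ for large $N$ and $M\le cN$. Together with (3), this proves the assertion. For $\alpha=0$, the class Π′ admits no uniformly consistent estimate.

These results fix the critical exponent but not the logarithmic factors at it. For the classes of Corollary 1 with $\nu(q-1)\ge2$, we have not determined by how large a slowly growing factor the risk can fall below $N^{-1+1/q}$.
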